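# Zero Constraint Violation without a Slater Constant in Constrained Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Bai et al. (2022) showed that a constrained Markov decision process (CMDP) can be learned from a generative model with zero constraint violation in expectation. Their algorithm must be told the Slater constant $\varphi$. We ask whether this input can be dropped. Without other information it cannot, and a known feasible deterministic policy is not enough either. A known feasible policy that gives every action positive probability is enough, even if its margin is zero. From such a baseline, and without knowing $\varphi$, we obtain exactly zero expected violation and an $\epsilon$-optimal policy with $\tilde O\big(ISA/((1-\gamma)\varphi^2\epsilon^2)\big)$ expected samples, for $S$ states, $A$ actions and $I$ constraints. The algorithm cancels its own false acceptances by occasionally giving a candidate policy a negative weight, which it realizes through random spanning trees.

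With one constraint, a fixed sample budget suffices. With two, the number of samples $N$ must be unbounded, and we determine its best possible tail: for nondecreasing $\Psi$, the bound $\mathbb P(N>t)\le e^{-\Psi(t)}$ is achievable for large $t$ if and only if $\sum_t\sqrt{\Psi(t)/t^3}<\infty$.

## 1 Introduction

A CMDP models an agent that maximizes a discounted reward while keeping several other discounted totals above given levels (Altman 1999). When the transition probabilities are learned from samples, the resulting policy usually misses those levels slightly. Bai et al. (2022) removed this error. Their conservative stochastic primal-dual algorithm (CSPDA) tightens the constraints and returns a policy $\hat\pi$ whose constraint values satisfy $\mathbb E[J_{g^i}(\hat\pi)]\ge0$ for every $i$. This is the natural requirement when many independently trained agents draw on a common resource.

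The step sizes and the sample size of CSPDA are computed from the Slater constant $\varphi$, the largest margin by which any policy satisfies the constraints. But $\varphi$ depends on the unknown dynamics. For a high-probability guarantee one can estimate it first (Vaswani et al. 2022). For the guarantee in expectation this fails, because the rare runs with a wrong estimate can cost more than all the slack the instance has.

In applications one often has different information: a policy already in use, known to be feasible but with unknown and possibly zero margin. One could test a learned candidate and fall back on this baseline if the test fails. The expected violation is then exponentially small, but it is not zero. We therefore ask: *can a feasible baseline replace the Slater constant, so that the expected violation is zero on every instance?*

The answer depends on whether the baseline randomizes and on whether there is more than one constraint. Our contributions are as follows (see also Table 1 in Appendix A).

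- **A randomized baseline suffices.** Our algorithm has zero expected violation whenever the baseline is feasible, for any number of constraints and every setting of its accuracy parameter (Theorem 1). For fixed $I$, its expected sample size matches the minimax rate for strict feasibility up to logarithms. It attains this rate without knowing $\varphi$ (Corollary 1).
- **Randomization is necessary.** With no baseline the task is impossible. With a deterministic baseline, the learner may be unable to improve on it (Theorem 3).
- **A fixed budget handles one constraint but not two.** For $I=1$ the same rate holds with a deterministic bound on the sample size (Theorem 2). For $I=2$ there is a five-state CMDP with $\varphi=\gamma/2$ on which no safe fixed-budget learner gains any reward over the baseline, however large the budget.
- **The tail of the sample size has a sharp threshold** (Theorem 4). The tail $\exp(-t/\log^pt)$ is achievable exactly when $p>2$.

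## 2 Related work

**Zero violation with a generative model.** CSPDA gives zero violation in expectation when $\varphi$ is known. Vaswani et al. (2022) found the minimax rate for returning a feasible policy with high probability under one constraint. Buckley et al. (2025) extended the upper bound to several constraints. Chen et al. (2022) showed, in the offline setting, that zero violation cannot be ensured without Slater's condition. Theorem 3 shows that in expectation even Slater's condition is insufficient when its constant is unknown.

**Learning from a baseline.** The zero-violation online algorithm of Liu et al. (2021) assumes a strictly feasible policy with a known margin. Safe policy improvement (Thomas et al. 2015; Laroche et al. 2019) protects the baseline's performance with high probability. These guarantees leave a failure event uncompensated.

**Exact simulation and testing.** A Bernoulli factory turns a coin of unknown bias $p$ into one of bias $f(p)$ (Keane and O'Brien 1994). Nacu and Peres (2005) proved that exponential tails force $f$ to be analytic, and used hypergeometric comparisons between doubling sample sizes. Lehmann (1952) showed that certain multiparameter hypotheses have no nontrivial unbiased test. Our fixed-budget obstruction is of the same kind, and our tail threshold refines it by a quasi-analyticity argument in the spirit of Beurling (1961). Our estimator uses the single random correction term of Rhee and Glynn (2015).

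**Splitting policies.** Feinberg and Rothblum (2012) write a randomized policy as a mixture of deterministic ones when the model is known. We sample such a mixture in an unknown model with Wilson's algorithm (Wilson 1996; Propp and Wilson 1998). This uses the known link between roots of random forests and killed walks (Avena and Gaudillière 2018). Cancelling unknown normalizing constants by a swap is the idea of the exchange algorithm (Murray et al. 2006).

## 3 Problem Formulation

A CMDP has $S$ states, $A$ actions, a transition kernel $P$, a discount $\gamma\in(0,1)$ and an initial distribution $\rho$. The reward $r$ takes values in $[0,1]$, and the constraint functions $g^1,\dots,g^I$ take values in $[-1,1]$. Only $P$ is unknown. We write $H=1/(1-\gamma)$.

A policy is either stationary or, as in Vaswani et al. (2022), a finite mixture of stationary policies with one component drawn at time zero. Its occupancy measure and its normalized value for a function $f$ are
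$$\lambda^\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P^\pi(s_t=s,a_t=a),\qquad J_f(\pi)=\langle\lambda^\pi,f\rangle .$$
A policy is *feasible* if $\min_iJ_{g^i}(\pi)\ge0$, and *strictly feasible* if this inequality is strict. Let
$$J^*=\max\{J_r(\pi):\pi\text{ feasible}\},\qquad \varphi=\max_\pi\min_iJ_{g^i}(\pi)\le1 .$$

A call to the generative model at $(s,a)$ returns an independent draw from $P(\cdot|s,a)$. A learner chooses its calls adaptively, may randomize, and returns a policy $\hat\pi$ after $N$ calls. It is given a stationary baseline $\pi_0$.

**Definition 1.** A learner is *safe* if, for every $P$ under which $\pi_0$ is feasible, it stops almost surely and
$$\mathbb E[J_{g^i}(\hat\pi)]\ge0\qquad\text{for all }i.\tag{1}$$
It is *weakly safe* if this holds for every $P$ under which $\pi_0$ is strictly feasible.

Theorems 1 and 2 give safe learners, while the lower bounds apply even to weakly safe ones. We count calls to the generative model and do not optimize running time.

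## 4 Algorithm Development

Sections 4 and 5 use one assumption, which can be checked without knowing $P$.

**Assumption 1 (Randomized baseline).** $b:=\min_{s,a}\pi_0(a|s)>0$.

Suppose that a candidate $\nu$ has been learned. A test accepts it with some probability $w$ and otherwise returns $\pi_0$, which gives the expected occupancy measure $(1-w)\lambda^{\pi_0}+w\lambda^\nu$. We would like $w=0$ whenever $\nu$ is infeasible, but a useful test sometimes errs. We therefore replace the test by a random weight $W\in[-\beta,1]$ whose *mean* is zero for every infeasible candidate. We then show how to give a policy a slightly negative weight.

**Parameters.** Fix an accuracy $\kappa\in(0,1/8]$ and a confidence level $\delta\in(0,\kappa]$. Fix numbers $\alpha_k\ge2^{-k/4}/12$, $k\ge1$, with $\sum_k\alpha_k\le1$. The lower bounds sum to less than $1/2$, so they are a valid choice. Set
$$\xi=\frac{\kappa}{2H},\qquad\beta=(b\xi)^S,\qquad n=\Big\lceil\frac{1440}{\kappa^2}\log\frac{16I}{\beta\delta}\Big\rceil,$$
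$$\theta_k=\kappa\Big(1-\sum_{j=1}^k\alpha_j\Big)\quad(k\ge0),\qquad q_k=\frac I\beta\exp\Big(-\frac{2^kn\kappa^2\alpha_k^2}{9}\Big)\quad(k\ge1).$$
Since $2^{k/2}\ge0.9k$, we have
$$q_k\le(\delta/16)^k.\tag{2}$$

**Rollouts.** A *step* of a stationary policy $\pi$ from $s$ draws $a\sim\pi(\cdot|s)$ and tosses a coin that shows "stop" with probability $1-\gamma$. On "stop" it moves to an extra state $\dagger$. Otherwise it calls the model at $(s,a)$ and moves to the returned state.

A *rollout* starts from $\rho$ and takes steps until it reaches $\dagger$. For a mixture, each rollout draws a fresh component. A rollout takes $H$ steps on average, and its last state-action pair $Z$ has law $\lambda^\pi$. Its *cost vector* is $(g^i(Z))_{i\le I}$.

**The signed weight.** Block $k\ge0$ consists of $2^kn$ independent cost vectors of $\nu$. It *passes* if every coordinate of its average is at least $\theta_k$. An infeasible candidate almost surely fails some block, but we cannot inspect infinitely many. We instead inspect block $0$ and subtract an unbiased estimate of the probability that the first failure comes later.

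Given blocks $0,\dots,k$ with $k\ge1$, form a $3\times2^{k-1}n$ array. Its top row is block $k-1$, and its other two rows are block $k$. Permute each column uniformly and independently, and read the two blocks back. Let $R_k$ be the probability, over these permutations alone, that blocks $0,\dots,k-1$ then pass and block $k$ fails.

**Splitting a policy.** For stationary $\pi$, the procedure $\mathrm{Split}(\pi)$ is Wilson's algorithm rooted at $\dagger$. It starts with the tree $\{\dagger\}$ and repeats the following until all states are in the tree.

1. Pick a state outside the tree and take steps of $\pi$ until the tree is hit.
2. At each visited state, keep only the most recent *arrow*, meaning the action taken and the next state.
3. Add to the tree the path obtained by following these arrows from the starting state.

It returns the deterministic policy $\sigma$ whose action at $s$ is the action on the tree's arrow out of $s$. We write
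$$L_\pi(\sigma)=\prod_s\frac{\pi(\sigma(s)|s)}{\pi_0(\sigma(s)|s)},$$
which does not depend on $P$.

> **Algorithm 1: Signed acceptance**
>
> 1. Compute a candidate $\nu$ by Lemma 1.
> 2. Draw $K=k$ with probability $q_k$ for $k\ge1$, and $K=0$ otherwise. Sample blocks $0,\dots,K$.
> 3. Set $W=\mathbf 1\{\text{block 0 passes}\}-R_K/q_K$, omitting the second term if $K=0$.
> 4. If $W\ge0$, return $\nu$ with probability $W$, and $\pi_0$ otherwise.
> 5. If $W<0$, draw a component $\pi$ of $\nu$. Independently draw $\sigma_0=\mathrm{Split}(\pi_0)$ and $\sigma_1=\mathrm{Split}(\pi)$. Return $\sigma_1$ with probability $|W|\,L_\pi(\sigma_0)/L_\pi(\sigma_1)$, and $\sigma_0$ otherwise.

## 5 Convergence Analysis

We first analyze the candidate and its weight, then the realization of negative weights, and finally the returned policy.

### 5.1 The Candidate and the Signed Weight

The candidate comes from standard ideas: tightened constraints, as in CSPDA, and a union bound over a net of multipliers, as in Vaswani et al. (2022) and Buckley et al. (2025).

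**Lemma 1 (Candidate).** With a deterministic number $N_0=O\big(ISAH\kappa^{-2}\log(SAH/\delta)\big)$ of calls, one can compute a number $\hat\varphi$ and a mixture $\nu$ whose components all satisfy $\pi\ge\xi\pi_0$ entrywise. With probability at least $1-\delta/2$, we have $\varphi-4\kappa\le\hat\varphi\le\varphi+\kappa$ and, if $\varphi\ge8\kappa$,
$$\min_iJ_{g^i}(\nu)\ge2\kappa,\qquad J_r(\nu)\ge J^*-14\kappa/\varphi.\tag{3}$$

**Lemma 2 (Signed weight).** For every candidate $\nu$, the weight $W$ lies in $[-\beta,1]$ and $w:=\mathbb E[W\mid\nu]$ lies in $[0,1]$. If $\nu$ is infeasible, then $w=0$.

Both lemmas are proved in Appendix B. The decreasing thresholds are what keep $W\ge-\beta$. After shuffling, one block is very unlikely to pass a higher threshold while the next fails a lower one, whatever the data are.

### 5.2 Negative Weights in Policy Space

**Lemma 3 (Exact splitting).** Let $\sigma=\mathrm{Split}(\pi)$, and let $\tau$ be the number of steps used.

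1. The run ends no later than the $S$-th "stop", so $\mathbb E\tau\le SH$.
2. The policy $\sigma$ is independent of $\tau$. Its law is $Q_\pi(\sigma)\propto D(\sigma)\prod_s\pi(\sigma(s)|s)$, where $D(\sigma)>0$ does not depend on $\pi$.
3. $\mathbb E[\lambda^\sigma]=\lambda^\pi$.
4. If the first walk starts from $\rho$, its last state-action pair has law $\lambda^\pi$ and is independent of $\tau$.

**Lemma 4 (Negative weight).** Fix a stationary $\pi\ge\xi\pi_0$ and $W\in[-\beta,0)$. The probability in step 5 is at most $1$, and the policy returned there satisfies
$$\mathbb E[\lambda^{\hat\pi}]=(1-W)\lambda^{\pi_0}+W\lambda^\pi .$$

The proofs are in Appendix C. Although $\beta$ is exponentially small in $S$, only $\log(1/\beta)$ enters the sample size.

### 5.3 Objective and Constraint Violation

**Theorem 1 (Zero violation on every instance).** Under Assumption 1, Algorithm 1 has the following properties for every kernel $P$.

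(a) For all $i$, $\;\mathbb E[J_{g^i}(\hat\pi)]\ge\min\{0,J_{g^i}(\pi_0)\}$. In particular, the algorithm is safe.

(b) Suppose that $\varphi\ge8\kappa$, whether or not $\pi_0$ is feasible. With probability at least $1-\delta$, the policy $\hat\pi$ is feasible and $14\kappa/\varphi$-optimal. Moreover, (1) holds and $J^*-\mathbb E[J_r(\hat\pi)]\le15\kappa/\varphi$.

(c) The expected number of calls is
$$\mathbb EN=O\Big(\frac{SH}{\kappa^2}\Big[IA\log\frac{SAH}{\delta}+\log\frac1b\Big]\Big).\tag{4}$$

When $\varphi$ is known, a uniform $\pi_0$ and $\kappa=\epsilon\varphi/15$ recover both the guarantee of CSPDA and that of Vaswani et al. (2022). The new statement is (a), which holds for every $\kappa$ and allows $\varphi=0$.

Part (a) uses nothing about the candidate except that its components satisfy $\pi\ge\xi\pi_0$. Steps 2–5 can therefore protect the smoothed output of any learner, including CSPDA run with a wrong guess of $\varphi$. They cost $\tilde O(SH/\kappa^2)$ expected calls, with only a logarithmic dependence on $I$.

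A target accuracy can also be reached without knowing which $\kappa$ to use.

**Corollary 1 (Unknown Slater constant).** Under Assumption 1, for each $\epsilon\in(0,1]$ there is a learner, not given $\varphi$, with the following property. For every $P$ with $\varphi>0$ under which $\pi_0$ is feasible, it satisfies (1) and
$$J^*-\mathbb E[J_r(\hat\pi)]\le\epsilon,\qquad\mathbb EN=\tilde O\Big(\frac{ISA}{(1-\gamma)\varphi^2\epsilon^2}\Big).$$
Here $\tilde O$ also hides a factor $\log(e/b)$.

The sample size of Algorithm 1 is unbounded. For one constraint this can be avoided.

**Theorem 2 (Fixed budget for one constraint).** Let $I=1$ and $\delta=\kappa$. Under Assumption 1, there is a safe learner whose number of calls is always bounded by the right side of (4). It returns a stationary policy, and $J^*-\mathbb E[J_r(\hat\pi)]\le16\kappa/\varphi$ whenever $\varphi\ge8\kappa$.

These three results are proved in Appendix D.

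## 6 Limits on a Five-State System

The system has a start state $o$, actions $\pm1$, and four absorbing states $(a,z)\in\{\pm1\}^2$. Under the kernel $P_{\mu_+,\mu_-}$, action $a$ at $o$ leads to $(a,z)$, where the sign $z$ has mean $\mu_a$. The reward and constraint functions vanish at $o$. At $(a,z)$ they are $r=(1+a)/2$, $g^1=z$ and $g^2=a$. A policy that plays $+1$ at $o$ with probability $x$ has
$$J_r=\gamma x,\qquad J_{g^1}=\gamma\big(x\mu_++(1-x)\mu_-\big),\qquad J_{g^2}=\gamma(2x-1).\tag{5}$$

The first result shows that Assumption 1, and the logarithm of $1/b$, cannot be removed.

**Theorem 3 (The baseline must randomize).** Impose only the constraint $g^1$. Let $\pi_0$ play $+1$ with probability $b\in[0,1/4)$, and let $0<\mu\le1/2$. Run any weakly safe learner on $P_{\mu,\mu}$, where $\varphi=\gamma\mu$ and $J^*=\gamma$.

(a) If $b=0$, then $\mathbb E[J_r(\hat\pi)]=0$.

(b) If $b>0$ and $\mathbb E[J_r(\hat\pi)]\ge\gamma/2$, then $\mathbb EN\ge\frac1{12\mu^2}\log\frac1{4b}$.

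Furthermore, no learner stops almost surely and satisfies (1) on every kernel with $\varphi>0$.

The second result determines how nearly bounded the sample size can be. Let $\Psi:\mathbb N\to[0,\infty)$ be nondecreasing. A learner *has tail* $\Psi$ if there is a $t_0\ge1$ such that $\mathbb P(N>t)\le e^{-\Psi(t)}$ for all $t\ge t_0$ and all kernels $P$.

**Theorem 4 (Sharp tail threshold).**

(a) Suppose that $\sum_t\sqrt{\Psi(t)/t^3}<\infty$. For any CMDP and any baseline satisfying Assumption 1, the numbers $\alpha_k$ can be chosen, independently of $P$, so that Algorithm 1 has tail $\Psi$. Theorem 1 holds unchanged.

(b) Suppose that the series diverges. Take the five-state system with both constraints and the uniform baseline. On $P_{1/2,-1/2}$, where $\varphi=\gamma/2$, every weakly safe learner with tail $\Psi$ has
$$\mathbb E[J_r(\hat\pi)]=J_r(\pi_0)=J^*-\gamma/2 .$$

Part (b) covers fixed budgets, exponential tails, and the tail $\exp(-t/\log^2t)$. Under any of these, a safe learner gains nothing over the baseline on this instance. With tail $\exp(-t/\log^{2.01}t)$, it can get arbitrarily close to the optimum. The proofs are in Appendix E.

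## 7 Conclusion

For zero constraint violation in expectation, a feasible randomized baseline can replace the Slater constant. For a fixed number of constraints, this costs only logarithmic factors in expected sample complexity. Randomization matters because it lets the learner move slightly away from a candidate, which cancels the runs in which that candidate was wrongly accepted. With two or more constraints, exact cancellation requires an unbounded sample size, and Theorem 4 identifies the achievable tails.

As with CSPDA, the guarantee is an average over the learner's randomness, and a single run can return an infeasible policy. We have not optimized the dependence on $I$ in the candidate step.

# Supplementary Material

## A Preliminaries

### A.1 Comparison with earlier results

| Algorithm | Calls, up to logarithms | Zero violation | Prior information |
|---|---|---|---|
| CSPDA (Bai et al. 2022) | $ISAH^2/(\varphi\epsilon)^2$ | in expectation | lower bound on $\varphi$ |
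| Vaswani et al. (2022), $I=1$ | $SAH/(\varphi\epsilon)^2$, optimal | with high probability | $\varphi>0$ |
| Buckley et al. (2025) | $I^3SAH/(\varphi\epsilon)^2$ | with high probability | lower bound on $\varphi$ |
| Corollary 1 | $ISAH/(\varphi\epsilon)^2$ expected | in expectation | feasible randomized baseline |

*Table 1.* All values are normalized. Bounds stated for unnormalized values are converted by substituting $H\epsilon$ for the accuracy and $H\varphi$ for the Slater constant.

### A.2 Results used from the literature

**Fact 1** (Li et al. 2024, Theorem 1 and the theorem on policy evaluation, rescaled). Let $f$ be known with values in $[-1,1]$, and let $\kappa,\delta'\in(0,1/2)$. Draw $CH\kappa^{-2}\log(SAH/(\kappa\delta'))$ samples from every state-action pair, where $C$ is a universal constant. From these samples one can compute a deterministic policy that maximizes $J_f$ within $\kappa$. One can also estimate $J_f(\sigma)$ within $\kappa$ for any fixed deterministic $\sigma$. Each statement holds with probability at least $1-\delta'$.

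**Fact 2** (Wilson 1996; Propp and Wilson 1998). Consider a finite Markov chain whose transitions are arrows, with loops and parallel arrows allowed, and a root reachable from every state. Wilson's algorithm returns each spanning tree directed toward the root with probability proportional to the product of the probabilities of its arrows. The tree is independent of the erased cycles, and hence of the number of steps. Their joint law does not depend on the order of the starting states.

**Fact 3** (two-constants theorem for a slit disc; Ransford 1995, §4.3). There is a universal $\omega\in(0,1)$ with the following property. Let $y\in\mathbb R$, $d>0$ and $0<\eta\le1\le M$. Suppose that a polynomial has modulus at most $M$ on the closed complex disc with centre $y$ and radius $d$, and at most $\eta$ on $[y-d,y]$. Then it has modulus at most $\eta^\omega M$ on $[y,y+d/2]$.

**Fact 4** (Kaufmann et al. 2016, Lemma 1). Suppose that a learner stops almost surely under $P$ and $P'$, and that $\mathrm{KL}(P(\cdot|s,a)\,\|\,P'(\cdot|s,a))\le D$ for all pairs. Then $D\,\mathbb E_PN\ge\mathrm{kl}(\mathbb P_P(E),\mathbb P_{P'}(E))$ for every event $E$ determined at stopping, where $\mathrm{kl}$ is the binary relative entropy.

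## B Proofs for Section 5.1

### B.1 Proof of Lemma 1

Write $J(\pi)=(J_r,J_{g^1},\dots,J_{g^I})(\pi)$. Let $U$ be a $\kappa$-net in $\ell_1$ of the probability simplex in $\mathbb R^{I+1}$, with $|U|\le(3/\kappa)^{I+1}$.

From one data set, compute for every $u\in U$ a policy $\sigma_u$ that maximizes $u\cdot J$ within $\kappa$. From a second, independent data set, compute estimates $\hat J(\sigma_u)$ accurate to $\kappa$ in each coordinate. By Fact 1 with $\delta'=\delta/(2(I+2)|U|)$, all of this succeeds with probability at least $1-\delta/2$. Since $\delta\le\kappa$, the number of calls is as stated.

Extend $\hat J$ linearly to mixtures $\nu'$ of the $\sigma_u$, and put $\hat\varphi=\max_{\nu'}\min_i\hat J_{g^i}(\nu')$. Let $\bar\nu$ maximize $\hat J_r$ subject to $\min_i\hat J_{g^i}\ge4\kappa$. Obtain $\nu$ by replacing each component $\sigma$ of $\bar\nu$ with the stationary policy $(1-\xi)\sigma+\xi\pi_0$. If the program is infeasible, set $\nu=\pi_0$.

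Assume success and fix any policy $\pi$. For each $u'$ in the simplex, a nearest $u\in U$ satisfies
$$u'\cdot(J(\sigma_u)-J(\pi))\ge-\kappa-2\kappa .$$
By the minimax theorem, some mixture $\nu'$ has $J(\nu')\ge J(\pi)-3\kappa$ in every coordinate, and so $\hat J(\nu')\ge J(\pi)-4\kappa$. Taking $\pi$ to attain $\varphi$ gives $\hat\varphi\ge\varphi-4\kappa$. Accuracy of $\hat J$ gives $\hat\varphi\le\varphi+\kappa$.

Now let $\varphi\ge8\kappa$. Take for $\pi$ the mixture with weight $8\kappa/\varphi$ on a policy attaining $\varphi$ and the remaining weight on an optimal feasible policy. Its constraint values are at least $8\kappa$, and its reward is at least $J^*-8\kappa/\varphi$. Hence the program is feasible, and
$$\min_iJ_{g^i}(\bar\nu)\ge3\kappa,\qquad J_r(\bar\nu)\ge J^*-8\kappa/\varphi-5\kappa .$$
Rollouts of $\bar\nu$ and $\nu$ can be coupled so that they differ with probability at most $\xi H=\kappa/2$. Each value therefore changes by at most $\kappa$, and (3) follows from $\varphi\le1$. ∎

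### B.2 Proof of Lemma 2

**Range.** Fix the data in blocks $0,\dots,k$. Suppose that after shuffling, block $k-1$ passes and block $k$ fails. Then in some coordinate, the average of the top row exceeds the average of the other two rows by more than $\theta_{k-1}-\theta_k=\kappa\alpha_k$.

In a fixed coordinate, this difference is the average over $2^{k-1}n$ columns of
$$\tfrac32(\text{top entry})-\tfrac12(\text{column sum}).$$
Under the random permutations, these terms are independent and centred, and each lies in an interval of length $3$. Hoeffding's inequality and a union bound give, for all data,
$$0\le R_k\le I\exp\big(-2\cdot2^{k-1}n\kappa^2\alpha_k^2/9\big)=\beta q_k .$$
Thus $W\in[-\beta,1]$.

**Mean.** Condition on $\nu$, and imagine the whole infinite sequence of blocks, drawn independently of $K$. Let $E_k$ be the event that block $k$ is the first to fail. The cost vectors are i.i.d., so shuffling preserves their joint law, and $\mathbb ER_k=\mathbb P(E_k)$. Therefore
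$$w=\mathbb P(\text{block 0 passes})-\sum_{k\ge1}\mathbb P(E_k)=\mathbb P(\text{all blocks pass})\in[0,1].$$
Suppose that $J_{g^i}(\nu)<0$ for some $i$. Since $\theta_k\ge0$, the probability that block $k$ passes tends to zero by the law of large numbers. Hence $w=0$. ∎

## C Proofs for Section 5.2

### C.1 Proof of Lemma 3

Each "stop" ends a walk, and each walk adds at least one state to the tree. This proves part 1.

The arrow $(a,\dagger)$ out of $s$ has probability $\pi(a|s)(1-\gamma)$. The arrow $(a,s')$ has probability $\pi(a|s)\gamma P(s'|s,a)$. By Fact 2, a tree $F$ with action labels $\sigma_F$ has probability proportional to
$$d(F)\prod_s\pi(\sigma_F(s)|s),$$
where $d(F)$ is the product of the factors not involving $\pi$. Put $D(\sigma)=\sum_{F:\sigma_F=\sigma}d(F)\ge(1-\gamma)^S$. Together with the independence in Fact 2, this proves part 2.

It also shows that, given $\sigma_F=\sigma$, the tree has law $d(F)/D(\sigma)$. This is exactly the law of the tree built by $\mathrm{Split}(\sigma)$.

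Let $e_F(s)$ be the state-action pair from which the path of $F$ starting at $s$ enters $\dagger$. Start the first walk at $s\sim\rho$. That walk is a rollout. Only its last step points to $\dagger$, so its last pair is $e_F(s)$. By Fact 2, the variables $s$, $F$ and $\tau$ are mutually independent. This proves part 4, and it shows that
$$\lambda^\pi=\mathbb E\Big[\sum_s\rho(s)\,\mathbf 1_{e_F(s)}\Big].$$
Apply the same identity to the policy $\sigma$. It shows that the conditional expectation of the sum, given $\sigma_F=\sigma$, is $\lambda^\sigma$. Averaging over $\sigma$ proves part 3. ∎

### C.2 Proof of Lemma 4

Each factor of $L_\pi$ lies in $[\xi,1/b]$. Hence $L_\pi(\sigma_0)/L_\pi(\sigma_1)\le1/\beta$, and the probability in step 5 is at most $1$.

By Lemma 3, $Q_\pi$ is a constant multiple of $L_\pi Q_{\pi_0}$. Consequently,
$$Q_{\pi_0}(\sigma_0)\,Q_\pi(\sigma_1)\,\frac{L_\pi(\sigma_0)}{L_\pi(\sigma_1)}=Q_\pi(\sigma_0)\,Q_{\pi_0}(\sigma_1).$$
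Multiplying by the ratio thus exchanges the laws of $\sigma_0$ and $\sigma_1$. By part 3 of Lemma 3,
$$\mathbb E[\lambda^{\hat\pi}]=\mathbb E[\lambda^{\sigma_0}]+|W|\,\mathbb E\Big[\frac{L_\pi(\sigma_0)}{L_\pi(\sigma_1)}(\lambda^{\sigma_1}-\lambda^{\sigma_0})\Big]=\lambda^{\pi_0}+|W|(\lambda^{\pi_0}-\lambda^\pi).\qquad∎$$

## D Proofs for Section 5.3

### D.1 Proof of Theorem 1

(a) Given $\nu$ and $W$, the expected occupancy measure of the output is $(1-W)\lambda^{\pi_0}+W\lambda^\nu$. For $W\ge0$ this is immediate. For $W<0$ it follows from Lemma 4 by averaging over the component. Hence
$$\mathbb E[J_{g^i}(\hat\pi)\mid\nu]=(1-w)J_{g^i}(\pi_0)+wJ_{g^i}(\nu).$$
By Lemma 2, $w\in[0,1]$ and the last term is nonnegative for every $\nu$. This proves (a).

(b) The event (3) fails with probability at most $\delta/2$. Given (3), block $0$ fails with probability at most $Ie^{-n\kappa^2/2}\le\delta/16$. By (2), $\mathbb P(K\ge1)\le\delta/15$. So with probability at least $1-\delta$, the event (3) holds, $W=1$ and $\hat\pi=\nu$. Since $\delta\le\kappa\le1/8$,
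$$\mathbb E[J_{g^i}(\hat\pi)]\ge2\kappa(1-\delta)-\delta\ge0,\qquad J^*-\mathbb E[J_r(\hat\pi)]\le14\kappa/\varphi+\delta\le15\kappa/\varphi .$$

(c) By (2), the expected number of rollouts is at most $n+\sum_kq_k2^{k+1}n\le2n$. Hence $\mathbb EN\le N_0+2nH+2SH$. Substituting $\log(1/\beta)=S\log(2H/(b\kappa))$ gives (4). ∎

### D.2 Proof of Corollary 1

For $j=1,2,\dots$, run Lemma 1 on fresh samples with $\kappa=\delta=\kappa_j:=2^{-j}\epsilon/8$. At the first stage with $\hat\varphi\ge32\kappa_j/\epsilon$, run steps 2–5 of Algorithm 1 with that stage's candidate and parameters.

Let $j^*$ be the first index with $\kappa_j\le\epsilon\varphi/36$, so that $\kappa_{j^*}\ge\epsilon\varphi/72$. Any stage $j\ge j^*$ at which Lemma 1 succeeds ends the loop. Stage $j^*+l$ is therefore reached with probability at most $32^{-l}$. Its cost bound (4) is $O(4^l(l+1))$ times that of stage $j^*$. Summing over $l$ proves termination and the sample bound.

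The proof of Theorem 1(a) holds conditionally on the final stage and its candidate. This gives (1).

The probability that Lemma 1 fails at some stage is at most $\sum_j\kappa_j/2=\epsilon/16$. Otherwise the final stage has $\varphi\ge31\kappa_j/\epsilon$, so its candidate satisfies (3) and is $14\epsilon/31$-optimal. As in D.1, this candidate is returned except with probability at most $\kappa_j/2\le\epsilon/32$. The total expected loss is below $\epsilon$. ∎

### D.3 Proof of Theorem 2

Write $g=g^1$. Compute $\nu$ by Lemma 1, and let $\nu(\pi)$ denote the weight of its component $\pi$. Truncating a rollout would bias its cost. We instead truncate Split, whose output is independent of its running time.

**Probes.** Let $m=\lceil2SH+8H\log(8/\kappa)\rceil$. By Chernoff's bound, $m$ coins show fewer than $S$ stops with probability at most $e^{-m/(8H)}\le\kappa/8$. By Lemma 3, the probability $c(\pi)$ that $\mathrm{Split}(\pi)$ finishes within $m$ steps is therefore at least $1-\kappa/8$.

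A *probe* draws a component $\pi$ and considers a run of $\mathrm{Split}(\pi)$ whose first walk starts from $\rho$ and ends at the pair $Z$. It returns $X=g(Z)\mathbf 1\{\tau\le m\}$. By part 4 of Lemma 3,
$$\chi:=\mathbb E[X\mid\nu]=\sum_\pi\nu(\pi)c(\pi)J_g(\pi).$$

To evaluate $X$ cheaply, toss the first $m$ coins in advance. If they include $S$ stops, then $\tau\le m$ is already known, and only the first walk is simulated. Otherwise simulate up to $m$ steps. A probe then uses $C\le m$ calls, and
$$\mathbb EC\le H+me^{-m/(8H)}\le4H .$$

**The weight.** Put $n'=\lceil8\kappa^{-2}\log(8/(\beta\kappa))\rceil$, $B=8n'H+m\log(8/\kappa)$ and $Y_0=\beta$. For $j=1,\dots,n'$, as long as the earlier probes have used at most $B$ calls, make a probe and set
$$Y_j=Y_{j-1}+\tfrac\kappa2\,Y_{j-1}(1-Y_{j-1})X_j\in(0,1).$$
Let $W$ be the last value of $Y$ minus $\beta$, so that $W\in[-\beta,1]$. Whether probe $j$ is made depends only on earlier probes. Hence
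$$w:=\mathbb E[W\mid\nu]=\chi\cdot\tfrac\kappa2\sum_j\mathbb E\big[\mathbf 1\{\text{probe }j\text{ is made}\}\,Y_{j-1}(1-Y_{j-1})\,\big|\,\nu\big].$$
In particular, $w\chi\ge0$.

**The output.** Draw a fresh component $\pi$. Run $\mathrm{Split}(\pi_0)$ and $\mathrm{Split}(\pi)$ for at most $m$ steps each, and proceed as follows.

- If either run is unfinished, return $\pi_0$.
- If both finish and $W\ge0$, return $\pi$ with probability $W$, and $\pi_0$ otherwise.
- If both finish and $W<0$, apply the rule of step 5 to the two split policies.

The learner makes at most $N_0+B+3m$ calls, which is bounded by the right side of (4).

**Safety.** Conditioning on both runs finishing does not change the laws of the split policies, so Lemma 4 applies. With $\bar c=\sum_\pi\nu(\pi)c(\pi)$, we obtain
$$\mathbb E[J_g(\hat\pi)\mid\nu]=\big(1-w\,c(\pi_0)\bar c\big)J_g(\pi_0)+c(\pi_0)\,w\chi .$$
Since $w\le1$, both terms are nonnegative when $\pi_0$ is feasible.

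**Reward.** Assume (3), so that $\chi\ge3\kappa/2$, and imagine that all $n'$ probes are made. By Hoeffding's inequality, $\sum_jX_j<n'\kappa$ has probability at most $e^{-n'\kappa^2/8}\le\kappa/8$. Also $\mathbb Ee^{C/m}\le1+2\,\mathbb EC/m\le e^{8H/m}$. So the probes use more than $B$ calls with probability at most $\kappa/8$.

Outside these two events, all probes are actually made. Each changes $\log(Y/(1-Y))$ by
$$\log\frac{1+\frac\kappa2(1-Y)X}{1-\frac\kappa2YX}\ge\frac{\kappa X}2-\frac{\kappa^2}4 .$$
The total increase is at least $n'\kappa^2/4\ge\log(8/(\beta\kappa))$. Thus $Y_{n'}\ge1-\kappa/8$. Since $\beta\le\kappa/2$, we get $W\ge1-5\kappa/8$.

The two final runs both finish with probability at least $1-\kappa/4$. So whichever component is drawn, it is returned with probability at least $1-9\kappa/8$. Adding the probability $\kappa/2$ that (3) fails, the expected loss is at most $14\kappa/\varphi+13\kappa/8\le16\kappa/\varphi$. ∎

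## E Proofs for Section 6

Throughout, $x$ denotes the probability with which the returned policy plays $+1$ at $o$.

### E.1 Proof of Theorem 3

Let $P=P_{\mu,\mu}$. For $b'\in(b,1/4)$, let $P'=P_{-\mu(1-b'),\,\mu b'}$. By (5), under $P'$ we have $J_{g^1}=\gamma\mu(b'-x)$. The baseline is strictly feasible under both kernels. Weak safety therefore gives termination under both, and $\mathbb E_{P'}x\le b'$.

(a) Each observation is at most three times as likely under $P$ as under $P'$. Hence
$$\mathbb E_P[x\,\mathbf 1\{N\le t\}]\le3^tb'.$$
Letting $b'\to0$ and then $t\to\infty$ gives $\mathbb E_Px=0$.

(b) The sign means under $P$ and $P'$ differ by at most $2\mu$, and those under $P'$ lie in $[-1/2,1/2]$. Bounding relative entropy by the $\chi^2$ divergence, each call has divergence at most $4\mu^2/(3/4)\le6\mu^2$.

Let the learner finally toss a coin of bias $x$, and apply Fact 4 to the event of heads. This gives
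$$6\mu^2\,\mathbb E_PN\ge\mathrm{kl}(1/2,b')\ge\tfrac12\log\frac1{4b'} .$$
Now let $b'\downarrow b$.

For the last claim, a learner that stops and satisfies (1) whenever $\varphi>0$ is weakly safe for every baseline. By (a), it has $\mathbb E_Px=0$. The same argument with the two actions exchanged gives $\mathbb E_Px=1$, a contradiction. ∎

### E.2 Proof of Theorem 4(a)

Monotonicity of $\Psi$ gives
$$\sqrt{\Psi(T)/T}\le2^{3/2}\sum_{T\le t<2T}\sqrt{\Psi(t)/t^3}.\tag{6}$$
In particular, $\Psi(t)=o(t)$.

The block size $n$ does not depend on the $\alpha_k$. Put
$$T_k=2^{k+4}n\lceil H\rceil,\qquad\tilde\alpha_k=\frac3\kappa\sqrt{\frac{\Psi(T_k)}{2^kn}} .$$
By (6), $\sum_k\tilde\alpha_k<\infty$. Choose $k_0$ with $\sum_{k\ge k_0}\tilde\alpha_k\le1/2$, and set $\alpha_k=2^{-k/4}/12+\tilde\alpha_k\mathbf 1\{k\ge k_0\}$. This choice is admissible. For $k\ge k_0$, it strengthens (2) to
$$q_k\le(\delta/16)^ke^{-\Psi(T_k)} .$$

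Let $t\ge\max\{2N_0,T_{k_0}\}$, and choose $k$ with $T_k\le t<T_{k+1}$. Then $\mathbb P(K>k)\le\frac12e^{-\Psi(t)}$.

Feed all rollouts and splits from one sequence of coins. If $K\le k$, they consume at most
$$2^{k+1}n+2S\le2^{k+2}n\le t/(4H)$$
stops. If also $N>t$, then the first $\lceil t/2\rceil$ coins contain at most $t/(4H)$ stops. By Chernoff's bound, this has probability at most $e^{-t/(16H)}$, which is at most $\frac12e^{-\Psi(t)}$ for large $t$. None of these bounds depends on $P$. ∎

### E.3 Proof of Theorem 4(b)

For $\mu\in[-1,1]$, define under $P_{\mu,-\mu}$
$$h(\mu)=\mathbb E[2x-1],\qquad h_t(\mu)=\mathbb E[(2x-1)\mathbf 1\{N\le t\}].$$
Then $|h-h_t|\le e^{-\Psi(t)}$ for $t\ge t_0$. Divergence of the series implies $\Psi(t)\to\infty$. By (5), it suffices to show that $h(1/2)=0$.

**Step 1: $h$ vanishes on $[-1,0]$.** Perturb the kernel so that each transition from $o$ goes to $(+1,+1)$ with probability $\eta$, and otherwise follows $P_{\mu,-\mu}$. Let $h(\mu,\eta)$ be the mean of $2x-1$ under this kernel. For $\eta>0$ the baseline is strictly feasible, so weak safety gives
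$$\eta+(1-\eta)\,\mu\,h(\mu,\eta)\ge0,\qquad\eta+(1-\eta)\,h(\mu,\eta)\ge0 .$$
The expectation restricted to $\{N\le t\}$ is a polynomial in $(\mu,\eta)$. These polynomials converge uniformly, so $h(\mu,\eta)$ is continuous.

Letting $\eta\to0$ gives $\mu h(\mu)\ge0$ and $h(\mu)\ge0$. Hence $h(\mu)=0$ for $\mu<0$, and by continuity also at $\mu=0$.

**Step 2: growth off the real line.** Take i.i.d. signs $\zeta_1,\zeta_2,\dots$ of mean $\mu$. If the $j$-th call is at $(o,a)$, answer it with $(a,a\zeta_j)$. Other calls have deterministic answers. This simulates $P_{\mu,-\mu}$, so
$$h_t(\mu)=\sum_{\zeta\in\{\pm1\}^t}c_\zeta\prod_{j=1}^t\frac{1+\zeta_j\mu}2,\qquad|c_\zeta|\le1 .$$
For complex $\mu=u+iv$ with $|u|\le2/3$, it follows that
$$|h_t(\mu)|\le\Big(\frac{|1+\mu|+|1-\mu|}2\Big)^t\le\Big(1+\frac{v^2}{2(1-u^2)}\Big)^t\le e^{tv^2}.\tag{7}$$

**Step 3: smallness propagates.** Take $\omega$ from Fact 3 and put $\ell_j=(4/\omega)^j$. For $j\ge1$, let $t_j$ be the least integer $t\ge t_0$ with $\Psi(t)\ge\ell_j$, and let
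$$d_j=\min\Big\{\frac16,\sqrt{\frac{\ell_{j-1}}{t_j}}\Big\}.$$
We claim that for every $y\in[0,1/2]$,
$$|h|\le e^{-\ell_j}\text{ on }[-1,y]\quad\Longrightarrow\quad|h|\le e^{-\ell_{j-1}}\text{ on }[-1,y+d_j/2].\tag{8}$$

The hypothesis gives $|h_{t_j}|\le2e^{-\ell_j}$ on $[y-d_j,y]$. By (7), $|h_{t_j}|\le e^{\ell_{j-1}}$ on the disc with centre $y$ and radius $d_j$. Fact 3 then gives, on $[y,y+d_j/2]$,
$$|h|\le2e^{-\omega\ell_j+\ell_{j-1}}+e^{-\ell_j}\le3e^{-3\ell_{j-1}}\le e^{-\ell_{j-1}} .$$
This proves (8).

**Step 4: the steps have infinite total length.** For $t_j\le t<t_{j+1}$ we have $\Psi(t)<\ell_{j+1}$. Therefore
$$\infty=\sum_{t\ge t_1}\sqrt{\frac{\Psi(t)}{t^3}}\le\sum_{j\ge1}\sqrt{\ell_{j+1}}\sum_{t\ge t_j}t^{-3/2}\le\frac{12}\omega\sum_{j\ge1}\sqrt{\frac{\ell_{j-1}}{t_j}} .$$
It follows that $\sum_jd_j=\infty$.

Fix any $j_0\ge0$, and choose $j_1$ with $\sum_{j_0<j\le j_1}d_j\ge1$. By Step 1, the hypothesis of (8) holds with $y=0$ and $j=j_1$. Apply (8) for $j=j_1,j_1-1,\dots$ until the right endpoint reaches $1/2$. This happens at some $j>j_0$, so $|h(1/2)|\le e^{-\ell_{j_0}}$. Since $j_0$ was arbitrary, $h(1/2)=0$. ∎
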